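# Two Frames of Lookahead Rule Out Polynomial Stability for Attribute Conversion via Latent Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Voice conversion autoencoders are trained to reconstruct speech from a latent code that is independent of the speaker. For a single content variable with $M$ values, Svirsky, Lindenbaum and Shaham bound the conversion error by the residual dependence times a constant that is typically polynomial in $M$. We study how far this guarantee extends to streams of i.i.d. content, with perfect reconstruction and a decoder that reads $\ell$ frames ahead.

Our main result is a lower bound for random priors, whose log-weights are i.i.d. uniform on $[0,1]$, as $M\to\infty$. With high probability there is a deterministic converter, with $\ell=2$ and unbounded memory, whose latent laws for two speakers are within total variation $\exp(-M^{1/500})$ over $\exp(M^{1/500})$ frames. It nevertheless loses a $1-o(1)$ fraction of the content, even if reordering within $o(M)$ frames is forgiven. Conversely, for these priors and fixed $\ell\ge1$, dependence below $\exp(-C_\ell M^\ell)$ keeps almost every unit of a long stream within $\ell$ frames of its position. The tolerable dependence is therefore $\exp(-M^{\Theta(1)})$ for each fixed $\ell\ge2$, while inverse polynomial dependence suffices for $\ell=0$. Under exact independence, the worst edit error rate for generic, diffuse priors and long streams tends to $2\ell/(2\ell+1)$.

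## 1 Introduction

Attribute conversion changes one property of a signal, such as the speaker, while keeping its content. Paired examples are rarely available, so a common approach trains an autoencoder whose code carries no information about the attribute, and then decodes with a different attribute value.

Svirsky et al. (2025) give sufficient conditions for this to work. If the content takes finitely many values with distinct probabilities, reconstruction and independence imply exact conversion. If the code has residual dependence $\delta$ in total variation, the error grows by a term proportional to $\delta\,p_{\max}/\Delta_p$, where $\Delta_p$ is the smallest gap between two prior probabilities. For a typical prior on $M$ values, inverse polynomial dependence is thus enough.

Their system, however, converts sequences with a non-causal network. The theorem does not apply to a whole sequence of i.i.d. units, because permuted sequences have equal probability. One may hope to recover it by imposing independence on the entire latent stream, limiting the lookahead, and forgiving small timing errors.

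We show that such a guarantee exists, but that its constant cannot be polynomial. Two frames of lookahead already force a constant of at least $\exp(M^{1/500})$. This happens for random priors in which all probabilities are within a factor $e$ of each other and $\Delta_p\ge M^{-4}$. The cause is not a near-coincidence between the probabilities of short words. The converter matches sums of many word probabilities to very high precision, and it can keep doing so for a stretched-exponential number of frames.

Throughout, the content $S_1,S_2,\dots$ is i.i.d. with a positive law $p$ on a set $A$ of $M$ units. The observed frames are $X_t=f(S_t,c)$, where $f$ is invertible and the attribute $c$ is fixed along the stream. We consider conversion from an attribute value $c$ to another value $c'$.

## 2 Related Work

The closest work is Svirsky et al. (2025), which builds on Shaham et al. (2022). Our upper bound extends their margin argument to conditional probabilities of streams. Mariooryad et al. (2022) study identifiability from unpaired sequences with time-synchronous decoders, and Timilsina et al. (2026) give robustness bounds under a differential notion of independence. We know of no earlier superpolynomial lower bound on the stability constant at constant lookahead.

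Exact preservation of a product measure is well studied in symbolic dynamics. Kari and Taati (2015) show that a surjective cellular automaton preserves a full-support product measure exactly when it conserves $-\log p$. Hellouin de Menibus et al. (2025) combine this with transcendental probabilities to obtain conservation of symbol counts. Our upper bound is a quantitative relative of these results, without time invariance. Parry (1979) and Harvey and Peres (2011) show that sufficiently local codes between sources of equal entropy preserve the variance of $\log p$. Such invariants explain why our construction controls many moments of $\log p$.

In source coding, Shayevitz et al. (2014) show that sequential codes greatly outperform block codes under a delay constraint. Their redundancy bounds are exponential in the delay for a fixed alphabet. We fix the delay and let the alphabet grow.

The construction uses several known tools. Staggered blocks are familiar from reversible cellular automata (Kari, 1996), and rounding at a vertex of a polytope goes back at least to Beck and Fiala (1981). Exponentially accurate random subset sums are due to Lueker (1998), with a multidimensional version by Becchetti et al. (2022). We prove the version we need by the Fourier method, as used by Hoberg and Rothvoss (2019).

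## 3 General Framework

Since $f$ is invertible, an encoder can read both the content and the attribute from its input. We therefore describe a *converter* by deterministic maps $T_c,T_{c'}$ from content streams to streams over a finite latent alphabet, and decoders $D_c,D_{c'}$ in the other direction.

The converter has *lookahead* $\ell$ if latent frame $t$ depends only on input frames up to $t$, and decoded frame $t$ depends only on latent frames up to $t+\ell$. Encoder lookahead can be moved to the decoder by delaying the latent stream, so $\ell$ is the total lookahead. Memory of the past is unrestricted.

**Assumption 1 (Perfect Reconstruction).** $D_c\circ T_c$ and $D_{c'}\circ T_{c'}$ are the identity.

All converters below satisfy Assumption 1. The converted content is $Y=D_{c'}(T_c(S))$. Fix a horizon $n$, and let $Q_c,Q_{c'}$ be the laws of the first $n+\ell$ latent frames under the two attribute values. The residual dependence is
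$$\delta=\operatorname{TV}(Q_c,Q_{c'}).$$
It bounds the advantage of every test that sees all these frames jointly.

We use two measures of error. The *edit error* $\epsilon_{\rm edit}$ is the expected Levenshtein distance between $S_1^n$ and $Y_1^n$, divided by $n$. The *loss at tolerance $w$* forgives local reordering:
$$\epsilon_w=1-\tfrac1n\,\mathbb E\big[\text{size of a largest matching of positions } i,j\le n\text{ with }S_i=Y_j,\ |i-j|\le w\big].$$
In particular, $\epsilon_0$ is the frame error rate.

## 4 Theoretical Analysis

### 4.1 Near-Independence Allows Total Loss of Content

**Assumption 2 (Random Prior).** $p_b$ is proportional to $e^{\phi_b}$, where the $\phi_b$, $b\in A$, are independent and uniform on $[0,1]$.

"With high probability" refers to the choice of the prior as $M\to\infty$.

**Proposition 1 (Lower Bound).** *Fix $\ell\ge2$. Under Assumption 2, with high probability there is a converter with lookahead $\ell$ such that, for all $1\le n\le\exp(M^{1/500})$ and all $w\ge0$,*
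$$\delta\le \exp(-M^{1/500}),\qquad \epsilon_{\rm edit}\ge1-O(M^{-1/5}),\qquad \epsilon_w\ge1-O(M^{-1/5}+w/M).$$

Section 5 describes the converter, and Appendices A–C contain the proof.

### 4.2 The Guarantee That Remains

For a nonempty set $U\subseteq A^\ell$, let $U(z)=\sum_{u\in U}z_{u_1}\cdots z_{u_\ell}$, a polynomial in variables $(z_a)_{a\in A}$. Consider all rational functions $z_aU'(z)/U(z)$ with $a\in A$ and nonempty $U,U'\subseteq A^\ell$. The *order-$\ell$ margin* $\Delta_\ell$ is the smallest distance between the values at $p$ of two distinct such functions. It is positive for almost every $p$. Also $\Delta_\ell\le\Delta_0=\Delta_p\le1$.

**Proposition 2 (Upper Bound).** *If $\Delta_\ell>0$, every converter with lookahead $\ell$ satisfies*
$$\epsilon_\ell\le\frac{2\ell}n+\frac{5(2\ell+1)\,\delta}{\Delta_\ell},\qquad 
\epsilon_{\rm edit}\le\frac{2\ell}{2\ell+1}+\frac{2\ell}n+\frac{5\delta}{\Delta_\ell}.$$
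*Under Assumption 2, with high probability $\Delta_0\ge M^{-4}$ and, for fixed $\ell\ge1$, $\Delta_\ell\ge\exp(-O_\ell(M^\ell))$.*

The proof is in Appendix D. Let $\delta^*_\ell$ be the infimum of $\delta$ over converters with lookahead $\ell$ and $\epsilon_\ell\ge1/2$. The two propositions immediately give the following.

**Corollary 1 (Tolerable Dependence).** *Fix $\ell\ge2$ and let $8\ell\le n\le\exp(M^{1/500})$. Under Assumption 2, with high probability,*
$$\delta_0^*\ge M^{-4}/10,\qquad \exp(-O_\ell(M^\ell))\le\delta^*_\ell\le\exp(-M^{1/500}).$$

The leading term of the edit bound is also sharp.

**Proposition 3 (Exact Independence).** *For every $p$ and $\ell\ge1$, some converter with lookahead $\ell$ has, for every $n$, $\delta=0$ and*
$$\epsilon_{\rm edit}\ge\frac{2\ell}{2\ell+1}-8p_{\max}^{1/4}-\frac2n .$$

The proof is in Appendix E. Thus, for priors with $\Delta_\ell>0$, the worst edit error at $\delta=0$ tends to $2\ell/(2\ell+1)$ as $p_{\max}\to0$ and $n\to\infty$.

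## 5 Construction of the Converter

### 5.1 Model Architecture

Start with $U^{(1)}=A$. Given a set $U^{(t)}$ of $M$ words, partition $A^2$ into $M$ classes of size $M$, each named by one element of $U^{(t)}$. A *chain* is a sequence $u_1,u_2,\dots$ in which $u_t\in U^{(t)}$ and $U^{(t+1)}$ is the class named $u_t$. The partition at step $t$ may depend on $u_1,\dots,u_{t-1}$.

Given $u_1,\dots,u_{t-2}$, any choice of $u_t\in A^2$ determines $u_{t-1}$, the name of its class. Hence the even entries can be chosen freely and determine the chain. The same holds for the odd entries.

- Under $c$, cut the content as $S_1S_2\,|\,S_3S_4\,|\cdots$ and use the pieces as the even entries.
- Under $c'$, cut it as $S_1\,|\,S_2S_3\,|\cdots$ and use the pieces as the odd entries.

In both cases the first latent frame is blank, and frame $t\ge2$ is $u_{t-1}$, which is known at time $t$. The decoder $D_c$ reads off the even entries and $D_{c'}$ the odd ones. Reconstruction is perfect and the lookahead is 2.

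### 5.2 Matching Moments

For near-independence, the probability of the class named $a$ must almost equal the conditional probability of $a$ within $U^{(t)}$. This must remain achievable at the next step, so we maintain a stronger invariant. Set
$$k=2\lfloor M^{1/400}/2\rfloor,\qquad m=k^{16},\qquad \eta=e^{-k/600}.$$
Let $\mathcal P$ be the polynomials of degree at most $k$. Write $\|P\|_L$ for the supremum norm on $L$, and $\|P\|=\|P\|_{[0,1]}$.

The *location* $\phi(a)$ of a word is the sum of the log-weights of its letters. Let $\sigma$ be the empirical probability measure of the $\phi_b$. Let $\bar\sigma_i$ be its mass in *bin* $i$, the interval $[i/m,(i+1)/m)$, for $0\le i<m$.

A *state* is a set $U$ of $M$ words of length one or two, together with a shift $\gamma\in\mathbb R$, labels $i(a)\in\{0,\dots,m-1\}$, and an age $\tau\in\{0,\dots,k^2\}$. Put $x_a=\phi(a)-\gamma$. Let $\mu$ be the empirical probability measure of the $x_a$, and $\bar\mu_i$ the fraction of words with label $i$. We require:

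- **(S1)** $|x_a-i(a)/m|\le4(\tau+1)/m$ for all $a\in U$;
- **(S2)** $|\bar\mu_i/\bar\sigma_i-1|\le(\tau+1)k^{-5}$ for all $i$;
- **(S3)** $|\int P\,d(\mu-\sigma)|\le\eta\|P\|$ for all $P\in\mathcal P$.

The set $A$, labelled by bins, is a state with shift and age 0.

**Lemma 1 (Partition).** *With high probability the following holds for every state $U$ of age $\tau<k^2$. The set $A^2$ can be partitioned into states $U_a$, $a\in U$, such that:*

1. *the shift of $U_a$ is $x_a+O(k^2\eta)$;*
2. *$\Omega(M/\sqrt k)$ of the $U_a$ have age 0, and the others have age $\tau+1$;*
3. *only $O(M^{9/5})$ pairs in $A^2$ share a letter with the name of their class.*

The main difficulty is that the discrepancy $\mu-\sigma$ must be passed on to the classes. We pass it on without amplifying it, so that rounding errors accumulate only additively. By (S3), the discrepancy nearly vanishes when convolved with a polynomial bump. This lets us erase it in a fraction of the classes at almost no cost, long before the accumulated errors matter.

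## 6 Conclusion

For i.i.d. content with a generic prior, reconstruction and independence still protect the content when the decoder looks ahead, up to local reordering. For random priors on large vocabularies, however, two frames of lookahead change the required precision from inverse polynomial to stretched exponential. A polynomial guarantee for non-causal models must therefore use some further restriction, such as bounded memory.

**Limitations.** The polynomial-versus-exponential question remains open for $\ell=1$, and the exponents $1/500$ and $\ell$ do not match. The lower bound is asymptotic and gives no estimate for realistic vocabulary sizes. Our examples use a frame counter, and the main one uses unbounded memory, so they are not time-invariant convolutions. Dependence is measured on prefixes of a continuing stream. We make no claim that training finds these converters.

## A Additional Lemmas

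In Appendices A–C, $M$ is sufficiently large. We use two classical facts about $P\in\mathcal P$ and an interval $L$ of length between $1/10$ and $2$. Markov's inequality gives $\|P'\|_L=O(k^2)\|P\|_L$. Chebyshev's extremal inequality shows that enlarging $L$ by $O(k^{-2})$ changes $\|P\|_L$ by at most a constant factor.

Call a positive measure *spread* on $L$ if every subinterval of length $k^{-3}$ has mass at least $k^{-3}/2$.

**Lemma 2 (Representation).** *Let $\nu$ be spread on such an interval $L$. Let $\Lambda$ be a linear functional on a subspace of $\mathcal P$ with $|\Lambda(P)|\le B\|P\|_L$. Then $\Lambda(P)=\int_LPg\,d\nu$ for some $g$ with $|g|=O(k^2B)$.*

*Proof.* By Markov's inequality, $|P|\ge\|P\|_L/2$ on a subinterval of length $\Omega(k^{-2})$. Hence $\|P\|_L=O(k^2)\int_L|P|\,d\nu$. Apply Hahn–Banach in $L^1(\nu|_L)$. ∎

Let $N=\lfloor M^{4/5}\rfloor$.

**Lemma 3 (Tuning).** *A fixed set $G$ of $4N$ letters has the following property with probability $1-O(1/M)$. For every functional $\Lambda$ on $\mathcal P$ with $\Lambda(1)\in\mathbb Z$ and $|\Lambda(P)|\le M^{0.7}\|P\|$, some $H\subseteq G$ satisfies*
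$$\Big|\sum_{g\in H}P(\phi_g)-\tfrac12\sum_{g\in G}P(\phi_g)-\Lambda(P)\Big|\le e^{-k}\|P\|\qquad\text{for all }P\in\mathcal P.$$

*Proof.* **Coarse step.** By Chernoff's bound, the empirical measure of the first $2N$ letters is spread on $[0,1]$ with probability $1-O(1/M)$. Since $k^2M^{0.7}/N\to0$, Lemma 2 gives $y_g\in[0,1]$ with $\sum_g(y_g-\frac12)P(\phi_g)=\Lambda(P)$.

A vertex solution of these $k+1$ equations has at most $k+1$ fractional coordinates. Their sum is an integer, so we can round them while preserving it. The remaining functional $\Lambda'$ satisfies $\Lambda'(1)=0$ and $|\Lambda'(P)|\le(k+1)\|P\|$.

**Fine step.** Pair up the other $2N$ letters, with locations $(\psi_i,\psi_i')$. The set $H$ will contain one letter of each pair. Let $P_1,\dots,P_k$ be the nonconstant orthonormal Legendre polynomials on $[0,1]$, so $\|P_j\|=\sqrt{2j+1}$. Define
$$v_i=\tfrac12\big(P_j(\psi_i)-P_j(\psi_i')\big)_{j\le k},\qquad t=(\Lambda'(P_j))_{j\le k}.$$
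Then $|v_i|\le k+1$ and $|t|\le(k+1)^2$. It suffices to find signs with $\|\sum_i\pm v_i-t\|_\infty\le h:=e^{-k}/k$.

For uniform random signs, the expectation of $\prod_j(1-|(\sum_i\pm v_i-t)_j|/h)_+$ is a positive multiple of
$$\int_{\mathbb R^k}K(\xi)\cos(\xi\cdot t)\prod_i\cos(\xi\cdot v_i)\,d\xi,\qquad K(\xi)=\prod_j\Big(\frac{\sin(h\xi_j/2)}{h\xi_j/2}\Big)^2 .$$
We show that this integral is positive. On $|\xi|\le(k+1)^{-2}$ the integrand is nonnegative, and on $|\xi|\le(k+1)^{-2}/N$ it is $\Omega(1)$. This region contributes at least $\exp(-O(k\log M))$.

Now let $|\xi|>(k+1)^{-2}$ and $P=\frac12\sum_j\xi_jP_j$. Since $P$ has mean zero, $B:=\|P'\|\ge|\xi|/2$. By Markov's inequality, $B/2\le|P'|\le B$ on an interval of length $1/(4k^2)$. The integral of $\sin^2$ over any interval of length $y$ is $\Omega(\min(y,y^3))$. Conditioning on $\psi_i'$ and changing variables therefore gives
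$$\mathbb E\sin^2(\xi\cdot v_i)=\Omega\big(\min(k^{-2},B^2k^{-6})\big)=\Omega(k^{-10}).$$
Hence $\mathbb E\prod_i|\cos(\xi\cdot v_i)|\le\exp(-\Omega(Nk^{-10}))$.

Since $\int K=(2\pi/h)^k=e^{O(k^2)}$, the integral of $K\prod_i|\cos(\xi\cdot v_i)|$ over the outer region has expectation at most $\exp(-M^{0.7})$. With probability $1-1/M$ it is at most $M\exp(-M^{0.7})$. This bound does not depend on $t$ and is smaller than the inner contribution. ∎

A list of pairs $(i,j)$ is *increasing* if both coordinates strictly increase along it.

**Lemma 4 (Increasing Lists).** *Suppose a random subset of $\{1,\dots,n\}^2$ contains each fixed increasing list of $r$ pairs with probability at most $\theta^r$. Then its longest increasing list has expected length at most $8n\sqrt\theta$.*

*Proof.* Put $x=en\sqrt\theta$. The length is at least $r$ with probability at most $\binom nr^2\theta^r\le(x/r)^{2r}$. For $r\ge2x$ this is at most $x2^{1-2r}$. The expectation is thus at most $2x+2x/3$. ∎

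## B Proof of Lemma 1

Fix $2m$ disjoint sets of $4N$ letters, called *tuning sets*. With high probability they all satisfy Lemma 3, and $|m\bar\sigma_i-1|\le1/m$ for every $i$. We assume this from now on.

Put $s=k^{-13}$. A quantity is *negligible* if it is at most $M^{O(1)}\eta^2$ in absolute value, so in particular it is $o(\eta)$. A signed measure is *negligible on $L$* if its integral against each $P\in\mathcal P$ is at most a negligible multiple of $\|P\|_L$. We write $\langle x\rangle$ for the unit point mass at $x$, and identify measures on pairs with their images under $\phi$ when integrating.

**Step 1: a Newton step improves the moments.** By (S1) and (S2), $\mu$ is spread on $[0,1]$. Since $\mu-\sigma$ has mass zero, $P'\mapsto-\int P\,d(\mu-\sigma)$ is a well-defined functional, of norm at most $\eta$. Lemma 2 gives numbers $t_a=O(k^2\eta)$ with
$$\frac1M\sum_at_aP'(x_a)=-\int P\,d(\mu-\sigma)\qquad\text{for all }P\in\mathcal P.$$
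Replace each $x_a$ by $x_a+t_a$, keeping the notation $x_a$ and $\mu$. By Taylor's theorem and Markov's inequality, $\omega:=\mu-\sigma$ is now negligible on $[0,1]$. Moreover,
$$|x_a-i(a)/m|\le(4\tau+5)/m\le s.$$
The shift of $U_a$ will be the new $x_a$, which proves item 1.

**Step 2: ideal classes.** Let $\beta(x)=(1-(x-\frac12)^2/9)^{k/2}$. Define $\chi=\frac12(\beta-\beta(\frac14))$ on $[\frac14,\frac34]$, and $\chi=0$ elsewhere. Then $0\le\chi\le\frac12$, the function $\chi$ is $k$-Lipschitz, and $\int\chi=\Omega(k^{-1/2})$.

On $[-2,3]$ we have $|\chi-\beta/2|\le e^{-k/288}\le\eta^2$. Since $\beta\in\mathcal P$, the function $\chi*\omega$ is uniformly negligible. It vanishes outside $[\frac15,\frac95]$.

Let $\bar\chi_i$ be the integral of $\chi$ over bin $i$. Declare $\lfloor M\bar\chi_i\rfloor$ words with label $i$ to be *reset*, and the rest *ordinary*. Classes named by reset words will have age 0 and the others age $\tau+1$, which gives item 2. Put
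$$\alpha_i=\lfloor M\bar\chi_i\rfloor/M,\qquad \rho_i=\frac{\bar\sigma_i-\bar\chi_i}{\bar\mu_i-\alpha_i}=1+O(k^{-3}).$$
Let $\kappa_i$ be the restriction of $\sigma-\chi\,dx$ to bin $i$, normalized to mass 1. It has total variation $O(1)$. Define the signed measures
$$I_a=\begin{cases}\langle x_a\rangle*\sigma-\rho_{i(a)}\,\kappa_{i(a)}*\omega,&a\text{ ordinary},\\ \langle x_a\rangle*\sigma,&a\text{ reset}.\end{cases}$$
They satisfy the exact identity
$$\frac1M\sum_aI_a=\mu*\sigma-(\sigma-\chi)*\omega=\sigma*\sigma+\chi*\omega.\tag{1}$$
Set $o_a=i(a)$ for ordinary $a$, and $o_a=\lfloor mx_a\rfloor$ for reset $a$. Let $W_a=[o_a/m,\,o_a/m+1]$. Then $I_a-\langle x_a\rangle*\sigma$ is negligible on $W_a$.

**Step 3: a fractional partition close to the ideal one.** The *cell* of a pair is the sum of the bins of its two letters. Cell $q\in\{0,\dots,2m-2\}$ contains $M^2(\bar\sigma*\bar\sigma)_q=\Omega(M^2/m^2)$ pairs, all located within $2/m$ of $q/m$.

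Put $\bar\omega=\bar\mu-\bar\sigma$. For $0\le j<m$ define the positive profile
$$\pi_a(j)=\bar\sigma_j-\rho_{i(a)}\bar\omega_j\quad(a\text{ ordinary}),\qquad \pi_a(j)=\bar\sigma_j\quad(a\text{ reset}),$$
and let $\pi_a(j)=0$ for other $j$. Let $\alpha_i'$ be the fraction of words that are reset and have $o_a=i$. As in (1),
$$\frac1M\sum_a\pi_a(q-o_a)=\big(\bar\sigma*\bar\sigma+\bar\chi*\bar\omega+(\alpha'-\alpha)*\bar\sigma\big)_q .$$
The last two terms vanish unless $q/m\in[\frac15,\frac95]$, where the first term is $\Omega(1/m)$. We bound them separately.

- Since $\chi$ is $k$-Lipschitz, $m(\bar\chi*\bar\omega)_q=(\chi*\omega)(q/m)+O(ks)=O(ks)$.
- Reset words have $|o_a-i(a)|=O(sm)$, so $\alpha'-\alpha$ sums to $O(s)$ over any interval of indices. As $\bar\sigma_j=1/m+O(m^{-2})$, the last term is $O(s/m)$.

Consequently, in every cell, including the extreme ones,
$$\frac1M\sum_a\pi_a(q-o_a)=(1+O(ks))\,(\bar\sigma*\bar\sigma)_q.\tag{2}$$

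Order the words as $a_1,\dots,a_M$ by nondecreasing $o_a$. Every value $0,\dots,m-1$ occurs, so consecutive values differ by at most 1. For $r<M$, *reserve* a set $\Gamma_r=\{b_r\}\times G_r$, where $b_r$ is a letter in bin $o_{a_r}$ and $G_r$ is a tuning set. Each bin offers at least $M$ choices of $(b_r,G_r)$, so the $\Gamma_r$ can be chosen disjoint. They occupy a fraction $O(m^2M^{-1/5})\le s$ of any cell. Call all other pairs *free*.

Give each pair in $\Gamma_r$ half to $a_r$ and half to $a_{r+1}$. Split each free pair in cell $q$ among the words $a$ in proportion to $\pi_a(q-o_a)$. Let $J_a$ be the measure on pairs given by the shares of $a$, divided by $M$. Then $\frac1M\sum_aJ_a=\sigma*\sigma$.

By (2), the free part of $J_a$ gives cell $o_a+j$ mass $(1+O(ks))\pi_a(j)$. The reserved part has mass $O(M^{-1/5})$. Moving mass by $O(s)$ turns $I_a$ exactly into $\sum_j\pi_a(j)\langle(o_a+j)/m\rangle$. Hence, for Lipschitz $g$,
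$$\Big|\int g\,d(I_a-J_a)\Big|=O(ks)\,(\sup|g|+\operatorname{Lip}g),\tag{3}$$
where both norms are taken on an $O(s)$-neighborhood of $W_a$ containing the two supports.

**Step 4: correcting the moments.** Choose an $O(1)$-Lipschitz partition of unity $\theta_0,\theta_1,\theta_2$ supported in $(-\infty,0.8]$, $[0.7,1.3]$ and $[1.2,\infty)$ respectively. For $j=0,1,2$ put
$$V_j=[j/2,\,j/2+1],\qquad R_j=\{a:|o_a/m-j/2|\le k^{-2}\}.$$
Then $|R_j|=\Omega(M/k^2)$. Let $\lambda$ give each cell mass $1/m$, divided equally among its free pairs. It is spread on $[0,2]$.

Suppose $\theta_j$ does not vanish on the neighborhood of $W_a$ in (3). Let $L$ be $W_a\cap V_j$ with a segment of length $2k^{-2}$ removed from each end. It has length at least $1/10$, and the part of the neighborhood where $\theta_j\neq0$ lies within $O(k^{-2})$ of $L$. By (3), the functional $P\mapsto\int\theta_jP\,d(I_a-J_a)$ has norm $O(k^3s)$ on $L$.

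Lemma 2 represents this functional by a signed measure $K_{a,j}$ on the free pairs located in $L$, with density $O(k^5s)$ relative to $\lambda$. In the remaining cases put $K_{a,j}=0$. Let $K_j=\sum_aK_{a,j}$. By (1),
$$\int P\,dK_j=M\int\theta_jP\,(\chi*\omega)\,dx,$$
so $K_j$ is negligible on $V_j$. Define
$$F_a=J_a+\sum_jK_{a,j}-\sum_{j:\,a\in R_j}\frac{K_j}{|R_j|}.$$

The corrections sum to zero over $a$. For each $a$, they have density $O(k^7s)=O(k^{-6})$ relative to $\lambda$. They are supported in the cells $o_a,\dots,o_a+m-1$, where the free part of $J_a$ has density $1+o(1)$. Thus the $F_a$ still describe a fractional partition. It has two further properties:

- $F_a-\langle x_a\rangle*\sigma$ is negligible on $W_a$;
- the free part of $F_a$ gives cell $o_a+j$ mass $(1+O(k^{-6}))\pi_a(j)$.

**Step 5: rounding the free pairs.** Every share of a free pair is $O(m/M)$, and at most $4M$ pairs have a letter in common with a given word. So the shares of free pairs assigned to words with which they have a common letter total $O(mM)$.

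Consider all fractional assignments of the free pairs in which $a$ uses only the cells $o_a,\dots,o_a+m-1$. Impose that this last total is unchanged, and that each $a$ keeps its $m$ cell totals and its $k+1$ moments. These are $O(mM)$ equations in addition to one per pair. At a vertex of this polytope, only $O(mM)$ pairs are therefore split. Assign these independently at random according to their shares.

Let $E_r$ be the resulting counting measure of $a_1,\dots,a_r$, with reserved pairs still shared equally, minus $M(F_{a_1}+\dots+F_{a_r})$. A pair contributes to $E_r$ only if it is allowed both for a word of index at most $r$ and for a word of larger index. Hence $E_r$ is supported within $2/m$ of $W_{a_r}$, and $E_0=E_M=0$.

Apply Hoeffding's inequality to all cell totals, and to the integrals against $E_r$ of the Chebyshev polynomials of $W_{a_r}$. All have mean deviation zero, so some outcome makes every deviation $O(\sqrt{mM\log M})$. The Chebyshev coefficients of $P$ are at most $2\|P\|_{W_{a_r}}$. Thus each cell total changes by at most $M^{0.6}$, and
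$$\Big|\int P\,dE_r\Big|\le M^{0.6}\|P\|_{W_{a_r}}\qquad\text{for all }P\in\mathcal P.$$

**Step 6: assigning the reserved pairs.** Each $MF_a$ has mass $M$ up to a negligible error, and $|\Gamma_r|$ is even. So the mass of $E_r$ is an integer up to a negligible error. Remove this error with a point mass, translate by $\phi_{b_r}$, and apply Lemma 3. Identifying sets with their counting measures, we obtain $H_r\subseteq\Gamma_r$ for which
$$E_r':=E_r+H_r-\tfrac12\Gamma_r$$
is negligible on $W_{a_r}$. Put $E'_0=E'_M=0$. Give $H_r$ to $a_r$ and the rest of $\Gamma_r$ to $a_{r+1}$. This defines the partition $(U_a)$.

The counting measure of $U_{a_r}$ is $MF_{a_r}+E_r'-E_{r-1}'$. It therefore differs from $M\langle x_{a_r}\rangle*\sigma$ by a measure that is negligible on $W_{a_r}$. Taking $P=1$ shows that $|U_a|=M$, and translating by $x_a$ gives (S3).

Label a free pair of $U_a$ in cell $q$ by $q-o_a$, and a reserved pair by the bin of its second letter. The error in (S1) is at most $2/m+|x_a-o_a/m|$. This is at most $4(\tau+2)/m$ for ordinary $a$, and at most $3/m$ for reset $a$.

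The fraction of $U_a$ with label $j$ is $(1+O(k^{-6}))\pi_a(j)$, since the $O(M^{4/5})$ reserved pairs and the rounding errors are absorbed by the error term. Its relative distance from $\bar\sigma_j$ is $O(k^{-6})$ for reset $a$. For ordinary $a$, using $(\tau+1)k^{-5}\le k^{-3}$, it is at most
$$(1+O(k^{-3}))(\tau+1)k^{-5}+O(k^{-6})\le(\tau+2)k^{-5}.$$
This proves (S2).

Finally, $O(mM)$ free pairs and at most $4MN$ reserved pairs share a letter with the name of their class. This proves item 3. ∎

## C Proof of Proposition 1

Use the architecture of Section 5.1 with the partitions of Lemma 1. If a state of age $k^2$ is reached, say that the chain *fails*, and use arbitrary partitions from then on. Reconstruction remains perfect.

**Step 1: the latent laws are close.** Condition on $u_1,\dots,u_{t-1}$ with no failure so far, and let $a\in U^{(t)}$. Under the attribute value whose content supplies $u_t$, the probability of $u_t=a$ is
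$$\frac{e^{x_a}}{M\int e^x\,d\mu}.$$
Under the other value, $u_{t+1}$ is a fresh pair, and $u_t=a$ exactly when it lies in $U_a$. If $U_a$ has shift $\gamma_a$ and empirical measure $\mu_a$, this has probability
$$\frac{e^{\gamma_a}M\int e^x\,d\mu_a}{(M\int e^x\,d\sigma)^2}.$$
Apply (S3) to the Taylor polynomial of $e^x$, and use item 1 of Lemma 1. Both probabilities equal
$$(1+O(k^2\eta))\,\frac{e^{x_a}}{M\int e^x\,d\sigma}=\Theta(1/M).$$

By item 2, each step resets the age with conditional probability $\Omega(k^{-1/2})$. Failure requires $k^2$ consecutive steps without a reset, so under either law it occurs within $n+\ell$ steps with probability at most $(n+\ell)e^{-\Omega(k^{3/2})}$. Coupling the two chains step by step gives
$$\delta\le(n+\ell)\big(O(k^2\eta)+e^{-\Omega(k^{3/2})}\big)\le\exp(-M^{1/500})$$
for $n\le\exp(M^{1/500})$. The failure probability obeys the same bound.

**Step 2: the content is lost.** Under $c$, the unit $S_i$ lies in an even entry $u_{t(i)}$, and $Y_j$ lies in an odd entry $u_{t'(j)}$, with $t(i)\in\{i,i+1\}$ and $t'(j)\in\{j,j+1\}$. We divide the coincidences $S_i=Y_j$ into three types.

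*Adjacent entries: $|t(i)-t'(j)|=1$.* Under the attribute value that supplies $u_{t+1}$, item 3 shows that $u_t$ and $u_{t+1}$ share a letter with probability $O(M^{-1/5})$, including the chance of failure. Changing the attribute value alters this probability by at most $\delta$. The expected number of such coincidences is $O(nM^{-1/5})$.

*Source later: $t(i)\ge t'(j)+3$.* Here $Y_j$ is a function of $S_1^{i-1}$. Each coincidence has conditional probability at most $p_{\max}\le e/M$ given $S_1^{i-1}$. By Lemma 4, the longest increasing list of this type has expected length $O(n/\sqrt M)$. The expected number with $|i-j|\le w$ is at most $(2w+1)np_{\max}$.

*Output later: $t'(j)\ge t(i)+3$.* The same bounds hold when the chain has its law under $c'$, since the odd entries are then i.i.d. content. List lengths and matching sizes are at most $n$, so returning to the law under $c$ adds at most $n\delta$ to their expectations.

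Adding the three types gives the bound on $\epsilon_w$. It also bounds the expected length of a longest common subsequence by $O(nM^{-1/5})$. The edit distance is at least $n$ minus this length. ∎

## D Proof of Proposition 2

**Step 1: conditional latent probabilities are rational functions.** Let $\hat S=T_c(S)$. By perfect reconstruction, the content words of length $t+\ell$ that $T_c$ maps to $\hat S_1^{t+\ell}$ form a set $\{S_1^t\}\times U_t$, with $U_t\subseteq A^\ell$. If this latent prefix is also possible under $c'$, its preimage under $T_{c'}$ is $\{Y_1^t\}\times V_t$, with $V_t\subseteq A^\ell$.

In that case, for $t\ge1$, the two conditional probabilities of $\hat S_{t+\ell}$ given its past are the values at $p$ of
$$z_{S_t}\frac{U_t(z)}{U_{t-1}(z)}\qquad\text{and}\qquad z_{Y_t}\frac{V_t(z)}{V_{t-1}(z)}.\tag{4}$$
Call step $t$ *bad* if these functions differ. Their values then differ by at least $\Delta_\ell$.

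Sum over latent prefixes $h$ of length $t+\ell-1$ that are possible under both laws, and over next symbols $v$. The triangle inequality gives
$$\Pr[t\text{ is bad}]\le\frac1{\Delta_\ell}\sum_{h,v}Q_c(h)\,\big|Q_c(v\mid h)-Q_{c'}(v\mid h)\big|\le\frac{4\delta}{\Delta_\ell}.$$
The prefix $\hat S_1^{n+\ell}$ is impossible under $c'$ with probability at most $\delta$. Let $B=n$ in that event, and otherwise let $B$ count the bad steps. Then $\mathbb EB\le5n\delta/\Delta_\ell$.

**Step 2: good runs only reorder units.** Suppose the prefix is possible under $c'$. Choose a preimage $y\in A^{n+\ell}$ under $T_{c'}$, so that $y_1^n=Y_1^n$.

Write $\#_a$ for the number of occurrences of $a$, and let $g_a(U)=\min_{u\in U}\#_a u$. This is the order of vanishing of $U(z)$ along $z_a=0$. If steps $u+1,\dots,v$ are good, taking orders in (4) and summing gives, for $u\le t\le v$,
$$\#_aS_{u+1}^t+g_a(U_t)-g_a(U_u)=\#_ay_{u+1}^t+g_a(V_t)-g_a(V_u).\tag{5}$$
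We also have $0\le g_a(U_t)\le\#_aS_{t+1}^{t+\ell}$ and $0\le g_a(V_t)\le\#_ay_{t+1}^{t+\ell}$.

Number the occurrences of $a$ after position $u$ consecutively, starting from $1-g_a(U_u)$ in $S$ and from $1-g_a(V_u)$ in $y$. Suppose occurrence $j\ge1$ in $S$ is at position $t\le v-\ell$. By (5), occurrence $j$ in $y$ exists at a position $t'\le t+\ell$. Applying (5) at $t'$ gives $t\le t'+\ell$. Match these two occurrences.

Since $\sum_ag_a(U_u)\le\ell$, at most $2\ell$ positions of the run remain unmatched. There are at most $B+1$ runs. So at least $n-2\ell-(2\ell+1)B$ positions are matched within distance $\ell$, which is also trivially true when $B=n$. This proves the bound on $\epsilon_\ell$.

One of the $2\ell+1$ possible displacements is shared by at least $(n-2\ell)/(2\ell+1)-B$ matched pairs. Aligning the words at that displacement costs at most $n+\ell$ minus this number. This proves the edit bound.

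**Step 3: the margin of a random prior.** The weights $W_b=e^{\phi_b}$ are independent, have densities at most 1, and sum to at most $eM$. A nonzero integer polynomial $F$ of degree at most $d$ satisfies
$$\Pr\big[|F(W)|<t^d\big]\le2dt\qquad(0<t\le1).$$
To see this, induct on the number of variables. If $F$ has degree $j$ in one variable, its leading coefficient is at least $t^{d-j}$ in absolute value except with probability $2(d-j)t$. That variable lies within $t$ of one of the $j$ roots with probability at most $2jt$.

There are at most $M4^{M^\ell}$ functions in the definition of $\Delta_\ell$. The difference of two distinct ones is $F(z)/(U(z)V(z))$, where $F$ is a nonzero homogeneous integer polynomial of degree $2\ell+1$. As $U(p),V(p)\le1$, its absolute value at $p$ is at least $|F(W)|/(eM)^{2\ell+1}$.

A union bound with $t=M^{-3}16^{-M^\ell}$ proves the claim for $\ell\ge1$. For $\ell=0$ there are fewer than $M^2$ differences, and $t=M^{-5/2}$ suffices. ∎

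## E Proof of Proposition 3

Cut time into blocks of lengths alternately $\ell$ and $\ell+1$. At the last frame of each block, the encoder emits the block under $c$ and its reversal under $c'$. All other latent frames are blank. The decoders undo these operations with lookahead $\ell$. Reversal preserves the product law, so $\delta=0$. The output is $Y_j=S_{\pi(j)}$, where $\pi$ reverses each block.

Consider an alignment with increasing matches $(i_1,j_1),\dots,(i_r,j_r)$. Put $d_q=j_q-i_q$ and $d_0=d_{r+1}=0$. Each gap costs the larger of its two lengths, so the minimum cost with these matches is
$$n-\Big(r-\tfrac12\sum_{q=0}^r|d_{q+1}-d_q|\Big).$$
Call the expression in parentheses the *saving*. A match is *true* if $i=\pi(j)$ and *accidental* otherwise. By the triangle inequality, removing an accidental match lowers the saving by at most 1.

An increasing list contains at most one true match from each block. True matches in adjacent blocks have displacements of opposite parity. Hence each true match after the first adds at most $1/2$ to the saving per block advanced. At most $2\lceil n/(2\ell+1)\rceil$ blocks meet the first $n$ positions, so the true matches save at most $n/(2\ell+1)+2$.

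A fixed increasing list of $r$ accidental matches imposes equalities along a graph on source positions with at least $r$ non-isolated vertices. Each nontrivial component has at least two vertices, so all the equalities hold with probability at most $p_{\max}^{r/2}$. By Lemma 4, accidental matches add at most $8np_{\max}^{1/4}$ to the expected saving. ∎
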